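# Consistency Properties of AIC and Several Criteria in High-Dimensional Multivariate Linear Regression with Predetermined Explanatory Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency of the AIC, C$_p$ and their modifications has been established for nonrandom designs when the dimension $p$ and the sample size $n$ satisfy $p/n\to c\in(0,1)$. In this paper the $k=o(n)$ explanatory variables may depend on past responses, and all subsets may be searched. The effect of this feedback is governed by the exponential rate $\kappa$ at which $|\mathbf X'\mathbf X|$ exceeds the determinant of a lower bound for $\mathbf X'\mathbf X$ fixed in advance. If $\kappa=0$ and the standardized errors have i.i.d. sub-Gaussian components, the criteria are consistent in the same range of $c$, and above the same noncentrality thresholds, as for a nonrandom design. For normal errors we find the critical value of $\kappa$ for each criterion. For the AIC, with $2c+\log(1-c)>0$, it is
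$$\kappa_*=c\log\frac{c}{1-e^{-2c}}+(1-c)\{2c+\log(1-c)\}.$$
Below $\kappa_*$ the AIC is consistent under an explicit, stronger bound on the noncentrality. Above $\kappa_*$ there is a design with two variables for which it fails, however strong the signal is.

*AMS subject classification:* primary 62H12; secondary 62J05, 62M10

*Key Words and Phrases:* Adaptive design, AIC, C$_p$, Consistency property, Explosive autoregression, High-dimensional criteria.

## 1. Introduction

Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be successive observations of $p$ responses, and let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be the corresponding values of $k$ explanatory variables. We study the model
$$\boldsymbol y_t=\boldsymbol\Theta'\boldsymbol x_t+\boldsymbol\Sigma^{1/2}\boldsymbol\varepsilon_t,\qquad\text{that is,}\qquad \mathbf Y=\mathbf X\boldsymbol\Theta+\mathbf E\boldsymbol\Sigma^{1/2},\tag{1.1}$$
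where $\boldsymbol\Theta:k\times p$ and the positive definite matrix $\boldsymbol\Sigma:p\times p$ are unknown. The vector $\boldsymbol x_t$ is *predetermined*: it may depend on everything that happened before time $t$. Lagged responses, feedback controls and adaptively assigned treatments are of this kind.

A candidate model is a subset $j$ of $\omega=\{1,\dots,k\}$ with $k_j$ elements. Let $\mathbf P_j$ be the orthogonal projection onto the span of the corresponding columns of $\mathbf X$, and put $n\hat{\boldsymbol\Sigma}_j=\mathbf Y'(\mathbf I_n-\mathbf P_j)\mathbf Y$. The criteria of Akaike (1973) and Mallows (1973) take the form
$$\begin{aligned}\mathrm{AIC}(j)&=n\log|\hat{\boldsymbol\Sigma}_j|+np(\log2\pi+1)+p(2k_j+p+1),\\ \mathrm C_p(j)&=(n-k)\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j+2pk_j.\end{aligned}$$

Fujikoshi, Sakurai and Yanagihara (2012), cited below as FSY, treated normal errors, fixed $k$ and $p/n\to c$. Their Theorem 4.1 shows that the AIC is consistent for $c<c_{\rm a}\approx0.797$ when noncentrality matrices of order $n$ exceed a threshold. They gave parallel results for five other criteria. Yanagihara, Wakaki and Fujikoshi (2015) considered larger noncentralities, and Yanagihara (2015) considered nonnormal errors. Bai, Fujikoshi and Hu (2018) and Bai, Choi, Fujikoshi and Hu (2022) allowed $k$ proportional to $n$ and i.i.d. error components with four moments. In these papers $\mathbf X$ is nonrandom. Under feedback one cannot reduce to that case by conditioning, since $\mathbf X$ carries information about $\mathbf E$.

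For fixed dimension, predetermined variables were studied by Lai and Wei (1982), and their selection by Pötscher (1989). The standard tools are self-normalized martingale bounds (see de la Peña, Lai and Shao, 2009). Applied to each response, these control the spurious regression sum of squares by $p$ times a log-determinant. That is too coarse here, because consistency is decided by the exact constant in front of $p$.

In this paper we first extend the theorems of FSY to predetermined designs of subexponential growth, with $k=o(n)$, arbitrary families of subsets and i.i.d. sub-Gaussian error components (Sections 2–4). Next, for normal errors, we find the exact exponential growth rate at which each criterion can break down (Section 5). We know of no earlier consistency theorem for these criteria that allows feedback when $p/n\to c>0$. We do not treat heavy tails or $k$ proportional to $n$, so the fixed-design results of Bai et al. (2022) are not special cases of ours. All proofs are in the Appendix.

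## 2. Residual Matrices under Feedback

Let $\mathcal F$ be the family of candidate models, possibly all subsets of $\omega$, and let $j_0$ index the nonzero rows of $\boldsymbol\Theta$. We abbreviate the subscript $j_0$ to $0$. Put
$$m_j=\#(j\setminus j_0),\qquad s_j=\#(j_0\setminus j),\qquad \mathcal F_-=\{j\in\mathcal F:s_j>0\}.$$
Inequalities between symmetric matrices refer to the positive semidefinite order. Everything may depend on $n$, except the law of a single error component. Our assumptions are as follows.

**A1** (The true model): $\boldsymbol\Theta$ and $\boldsymbol\Sigma$ are nonrandom, and $j_0\in\mathcal F$.

**A2** (The asymptotic framework): $n\to\infty$, $p/n\to c\in(0,1)$ and $k/n\to0$.

**A3** (The errors): For some filtration $(\mathcal G_t)$, the vector $\boldsymbol x_t$ is $\mathcal G_{t-1}$-measurable, and $\boldsymbol\varepsilon_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. The components of $\boldsymbol\varepsilon_t$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1.

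**A4**$(\kappa)$ (The growth of the design): There is a positive definite $\mathcal G_0$-measurable matrix $\mathbf V_0$ such that $P(\mathcal D_{\kappa'})\to1$ for every $\kappa'>\kappa$, where
$$\mathcal D_{\kappa'}=\{\mathbf X'\mathbf X\ge\mathbf V_0,\ |\mathbf X'\mathbf X|\le e^{\kappa'n}|\mathbf V_0|\}.$$

Every nonrandom design of full rank satisfies A4(0), with $\mathbf V_0=\mathbf X'\mathbf X$. If $k\log n=o(n)$, so does every design for which the eigenvalues of $\mathbf X'\mathbf X$ lie between two fixed powers of $n$ with probability tending to 1. No stationarity, and no limit of a normalized $\mathbf X'\mathbf X$, is required.

The noncentrality matrix divided by $n$ is now a random matrix, of rank at most $s_j$:
$$\boldsymbol\Delta_j=n^{-1}\boldsymbol\Sigma^{-1/2}\boldsymbol\Theta'\mathbf X'(\mathbf I_n-\mathbf P_j)\mathbf X\boldsymbol\Theta\boldsymbol\Sigma^{-1/2}.$$

**Theorem 2.1.** *Assume* A1–A3 *and* A4(0), *and let $\delta>0$. With probability tending to 1, $\hat{\boldsymbol\Sigma}_\omega$ is nonsingular and, simultaneously for all $j\subseteq\omega$,*
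$$\Big|\log\frac{|\hat{\boldsymbol\Sigma}_j|}{|\hat{\boldsymbol\Sigma}_0|}-(k_j-k_0)\log(1-c)-\log|\mathbf I_p+\boldsymbol\Delta_j|\Big|\le\delta(m_j+s_j),\tag{2.1}$$
$$\big|(1-c)\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}(\hat{\boldsymbol\Sigma}_j-\hat{\boldsymbol\Sigma}_0)+(k_j-k_0)c-\operatorname{tr}\boldsymbol\Delta_j\big|\le\delta(m_j+s_j+\operatorname{tr}\boldsymbol\Delta_j).\tag{2.2}$$

When $\kappa>0$, feedback can pull the design toward the errors. Let $\mathbf H=\mathbf E(\mathbf E'\mathbf E)^{-1}\mathbf E'$, and let $\rho_n$ be the largest eigenvalue of $\mathbf P_\omega\mathbf H$. This is the largest squared uncentered canonical correlation between $\mathbf X$ and $\mathbf E$. Define
$$D(c,u)=c\log\frac cu+(1-c)\log\frac{1-c}{1-u},$$
which increases from $0$ to $\infty$ as $u$ runs over $[c,1)$.

**Theorem 2.2.** *Assume* A2 *and normal errors, and let $c<u<1$.*

(1) *If $\kappa<D(c,u)$, then $P(\rho_n<u)\to1$ for every design satisfying* A3 *and* A4$(\kappa)$.

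(2) *If $\kappa>D(c,u)$, there is a design with $k=2$ satisfying* A3 *and* A4$(\kappa)$ *for which $P(\rho_n>u)\to1$. For this design, whenever $j_0=\{1\}$,*
$$P\big(|\hat{\boldsymbol\Sigma}_\omega|/|\hat{\boldsymbol\Sigma}_0|<1-u\big)\to1.$$

## 3. Consistency of AIC and Its Modifications

Put $r_j=k-k_j$, $\nu=n-k$, $\mathbf K_j=\hat{\boldsymbol\Sigma}_\omega\hat{\boldsymbol\Sigma}_j^{-1}$ and $\mathbf L_j=(1+r_j/\nu)\mathbf K_j$. The modifications due to Bedrick and Tsai (1994), Fujikoshi and Satoh (1997) and FSY are, respectively,
$$\begin{aligned}
\mathrm{CAIC}(j)&=n\log|\hat{\boldsymbol\Sigma}_j|+np(\log2\pi+1)+\frac{np(2k_j+p+1)}{n-k_j-p-1},\\
\mathrm{MAIC}(j)&=\mathrm{CAIC}(j)+2k_j\operatorname{tr}(\mathbf L_j-\mathbf I)-\{\operatorname{tr}(\mathbf L_j-\mathbf I)\}^2-\operatorname{tr}(\mathbf L_j-\mathbf I)^2,\\
\mathrm{HAIC}(j)&=\mathrm{CAIC}(j)+\frac{n}{n-k_j-p-1}\Big\{\frac{2(k+1)\psi_1}{\alpha_1}-\frac{\psi_1^2+\psi_2}{\alpha_2}-r_j(2k_j+r_j+1)\Big\},
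\end{aligned}$$
where
$$\psi_i=\operatorname{tr}\mathbf K_j^i-(p-r_j),\quad \alpha_1=1-\frac p\nu,\quad \alpha_2=\alpha_1\frac{\nu^2-(p-1)\nu-2+p/(r_j+1)}{(\nu-1)(\nu+2)}.$$
We write $\hat j$ for a minimizer over $\mathcal F$ of the criterion in question. Set
$$g=\begin{cases}2c&\text{for AIC},\\ c/(1-c)+c/(1-c)^2&\text{for CAIC, MAIC, HAIC},\end{cases}\qquad d=g+\log(1-c).$$
For the AIC, $d>0$ exactly when $c<c_{\rm a}$, where $c_{\rm a}$ is the positive root of $2c+\log(1-c)=0$. For the other three criteria, $d>0$ for all $c\in(0,1)$.

**Theorem 3.1.** *Assume* A1–A3 *and* A4(0), *and consider any of these four criteria.*

(1) *Let $d>0$, and assume*

**A5**: *For some $\delta>0$, with probability tending to 1, every $j\in\mathcal F_-$ satisfies*
$$\log|\mathbf I_p+\boldsymbol\Delta_j|\ge(k_0-k_j)d+\delta s_j.$$

*Then $P(\hat j=j_0)\to1$.*

(2) *We have $P(\hat j=j_0)\to0$ in each of the following cases:*

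- *$d<0$, and $\mathcal F$ contains a proper superset of $j_0$;*
- *$d>0$, and for some $\delta>0$, with probability tending to 1, some $j\in\mathcal F_-$ satisfies $\log|\mathbf I_p+\boldsymbol\Delta_j|\le(k_0-k_j)d-\delta s_j$.*

If $k$ is fixed and $\delta\le d/k$, the inequality in A5 is automatic for $k_j>k_0$. For the remaining models it follows, for small $\delta$, from the strict limiting inequalities assumed by FSY. Their Theorem 4.1 is therefore the special case of part (1) with normal errors, fixed $k$, nonrandom $\mathbf X$ and convergent noncentralities.

## 4. Consistency of C$_p$ and MC$_p$

The modified criterion of Fujikoshi and Satoh (1997) can be written as
$$\mathrm{MC}_p(j)=(n-k-p-1)\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j+2pk_j+p(p+1).$$
Put $g=2c$ for C$_p$ and $g=2c/(1-c)$ for MC$_p$, and for both put $d=(1-c)g-c$. Thus $d=c(1-2c)$ for C$_p$ and $d=c$ for MC$_p$.

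**Theorem 4.1.** *Assume* A1–A3 *and* A4(0). *With these values of $d$, both parts of Theorem 3.1 hold for* C$_p$ *and* MC$_p$ *when $\log|\mathbf I_p+\boldsymbol\Delta_j|$ is replaced throughout by $\operatorname{tr}\boldsymbol\Delta_j$.*

The range $c<1/2$ for C$_p$ and the two thresholds agree with those in Theorem 5.1 of FSY.

## 5. Critical Growth Rate of the Design

Let $u_*=1-e^{-g}$ for the criteria of Section 3, and $u_*=g/(1+g)$ for those of Section 4. In each case $d>0$ is equivalent to $u_*>c$, and we then define
$$\kappa_*=D(c,u_*).\tag{5.1}$$

**Theorem 5.1.** *Assume* A2 *and normal errors, and consider any of the six criteria with $d>0$.*

(1) *Under* A1, A3 *and* A4$(\kappa)$ *with $\kappa<\kappa_*$, we have $P(\hat j\supsetneq j_0)\to0$. Assume in addition*

**A6**: *With probability tending to 1, $\log|\mathbf I_p+\boldsymbol\Delta_j|\ge(g+3)s_j$ for every $j\in\mathcal F_-$.*

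*Then $P(\hat j=j_0)\to1$.*

(2) *For every $\kappa>\kappa_*$ there is a design with $k=2$, satisfying* A3 *and* A4$(\kappa)$, *such that $P(\hat j=j_0)\to0$ whenever $j_0=\{1\}$ and $\omega\in\mathcal F$. This holds for every nonzero first row of $\boldsymbol\Theta$.*

The design in (2) has $\mathbf X'\mathbf X\ge\mathbf I_2$, so it satisfies A6 when the coefficients are large enough. Hence $\kappa_*$ cannot be increased in (1). We have not optimized the constant 3 in A6, and the case $\kappa=\kappa_*$ is left open. Table 1 evaluates (5.1).

Table 1: The critical rate $\kappa_*$

| $c$ | AIC | CAIC, MAIC, HAIC | C$_p$ | MC$_p$ |
|---|---|---|---|---|
| 0.1 | 0.026 | 0.043 | 0.018 | 0.026 |
| 0.2 | 0.042 | 0.118 | 0.019 | 0.044 |
| 0.4 | 0.046 | 0.468 | 0.004 | 0.059 |
| 0.6 | 0.022 | 1.430 | none ($d<0$) | 0.054 |

# Appendix

Differences of the criteria are invariant under $\mathbf Y\to\mathbf Y\boldsymbol\Sigma^{-1/2}$, so we take $\boldsymbol\Sigma=\mathbf I_p$. Put
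$$\gamma=1-c,\qquad \mathbf S_t=\sum_{s\le t}\boldsymbol\varepsilon_s\boldsymbol\varepsilon_s',\qquad \mathbf S=\mathbf S_n.$$
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\operatorname{col}$ denotes the column space. A random vector $\boldsymbol a=(a_t)$ is *predictable* if each $a_t$ is $\mathcal G_{t-1}$-measurable. Constants $C,C_0,C_1$ depend only on $c$ and the error law.

## A. Preliminary Lemmas

We use three known facts about the errors. For the first two see Bai and Silverstein (2010), and for the third see Rudelson and Vershynin (2013).

- *Marchenko–Pastur law.* If $t/n\to\tau>0$ and $z/n\to\zeta>0$, then $\operatorname{tr}(\mathbf S_t+z\mathbf I)^{-1}$ converges in probability to the unique positive root $m$ of $m\{\zeta+\tau/(1+m)\}=c$.
- *Bai–Yin theorem.* If $t/n\to\tau>c$, the extreme eigenvalues of $\mathbf S_t/n$ converge in probability to $(\sqrt\tau\pm\sqrt c)^2$. Together with the first fact, this gives $\operatorname{tr}\mathbf S_t^{-1}\xrightarrow{p}c/(\tau-c)$.
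- *Hanson–Wright inequality.* For nonrandom symmetric $\mathbf R$,
$$P(|\boldsymbol\varepsilon_t'\mathbf R\boldsymbol\varepsilon_t-\operatorname{tr}\mathbf R|>\delta)\le2\exp\{-C^{-1}\min(\delta^2/\operatorname{tr}\mathbf R^2,\ \delta/\|\mathbf R\|)\}.$$

The first lemma passes from one predictable vector to all of $\operatorname{col}(\mathbf X)$. It is a volume form of the method of mixtures (see de la Peña, Lai and Shao, 2009).

**Lemma A.1.** *Let $0<\eta\le1$. Let $\mathcal A\subseteq\mathbb R^n$ be a jointly measurable random set such that $P(\boldsymbol a\in\mathcal A)\le\pi_n$ for every predictable $\boldsymbol a$ with $\|\boldsymbol a\|\le1+\eta$. Let $\mathcal B$ be the event that $\mathcal A$ contains the closed ball of radius $\eta$ about some $\boldsymbol a_*\in\operatorname{col}(\mathbf X)$ with $\|\boldsymbol a_*\|\le1$. Then, under* A3,
$$P(\mathcal B\cap\mathcal D_{\kappa'})\le\pi_n\,e^{\kappa'n/2}(1+1/\eta)^k.$$

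*Proof.* Replacing $\mathbf X$ by $\mathbf X\mathbf V_0^{-1/2}$, we may take $\mathbf V_0=\mathbf I$. For nonrandom $\boldsymbol\beta\in\mathbb R^k$ put
$$a_t(\boldsymbol\beta)=\boldsymbol x_t'\boldsymbol\beta\cdot1\Big\{\sum_{s\le t}(\boldsymbol x_s'\boldsymbol\beta)^2\le(1+\eta)^2\Big\}.$$
This vector is predictable and has norm at most $1+\eta$. Let $V$ be the fraction, by volume, of the ball $\|\boldsymbol\beta\|\le1+\eta$ on which $\boldsymbol a(\boldsymbol\beta)\in\mathcal A$. By Fubini's theorem, $\mathrm E[V]\le\pi_n$.

On $\mathcal B\cap\mathcal D_{\kappa'}$, every point of the ellipsoid $\|\mathbf X\boldsymbol\beta-\boldsymbol a_*\|\le\eta$ satisfies $\|\boldsymbol\beta\|\le\|\mathbf X\boldsymbol\beta\|\le1+\eta$ and $\boldsymbol a(\boldsymbol\beta)=\mathbf X\boldsymbol\beta\in\mathcal A$. Hence
$$V\ge(1+1/\eta)^{-k}|\mathbf X'\mathbf X|^{-1/2}\ge(1+1/\eta)^{-k}e^{-\kappa'n/2}.$$
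Markov's inequality completes the proof. ∎

For $\boldsymbol a\in\mathbb R^n$ and $\boldsymbol l\in\mathbb R^p$ define the quadratic form
$$Q(\boldsymbol a,\boldsymbol l)=\|\mathbf S^{-1/2}(\mathbf E'\boldsymbol a+\sqrt n\,\boldsymbol l)\|^2-c\|\boldsymbol a\|^2-\gamma^{-1}\|\boldsymbol l\|^2.$$
To bound it we follow a resolvent along a path chosen to cancel its drift. This is a discrete version of the method of characteristics in random matrix theory (see von Soosten and Warzel, 2019).

**Lemma A.2.** *Assume* A2 *and* A3, *and let $0<\delta<1$. There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$, on which $\|\mathbf S^{-1}\|\le C_0/n$, such that for all large $n$*
$$P\big(\mathcal E_n,\ |Q(\boldsymbol a,\boldsymbol l)|>C_1\delta\big)\le4e^{-\delta^2n/C_1}$$
*for every predictable $\boldsymbol a$ with $\|\boldsymbol a\|\le2$ and every nonrandom $\boldsymbol l$ with $\|\boldsymbol l\|\le1$.*

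*Proof.* Put $z_t=\gamma(n-t)$ and
$$\mathbf R_t=(\mathbf S_t+z_t\mathbf I)^{-1},\qquad\tilde{\mathbf R}_t=(\mathbf S_{t-1}+z_t\mathbf I)^{-1},\qquad q_t=(1+\boldsymbol\varepsilon_t'\tilde{\mathbf R}_t\boldsymbol\varepsilon_t)^{-1}.$$
Both $\mathbf R_t$ and $\mathbf R_{t-1}$ are at most $\tilde{\mathbf R}_t$. Let $\mathcal E_n$ be the event that $\|\tilde{\mathbf R}_t\|\le C_0/n$ and $|q_t-\gamma|\le\delta$ for all $1\le t\le n$. A nonexistent inverse is given infinite norm.

We first show that $P(\mathcal E_n)\to1$. For a suitable $C_0$, the norm bounds follow from the size of $z_t$ when $t-1<(1+c)n/2$. For larger $t$ they follow from the Bai–Yin theorem and the monotonicity of $\mathbf S_t$.

If $t/n\to\tau\in(0,1)$, then $\operatorname{tr}\tilde{\mathbf R}_t\xrightarrow{p}c/\gamma$, because $m=c/\gamma$ solves $m\{\gamma(1-\tau)+\tau/(1+m)\}=c$. Under the norm bounds, the trace of the rank-one matrix $\tilde{\mathbf R}_t-\mathbf R_t$ is at most $C/n$. So is $\operatorname{tr}(\tilde{\mathbf R}_{t+1}-\mathbf R_t)=\gamma\operatorname{tr}\tilde{\mathbf R}_{t+1}\mathbf R_t$. The convergence of $\operatorname{tr}\tilde{\mathbf R}_t$ is therefore uniform in $1\le t\le n$. The Hanson–Wright inequality, applied given $\mathcal G_{t-1}$, and a union bound now give $\max_t|q_t-\gamma|\xrightarrow{p}0$.

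Next put
$$\boldsymbol u_t=\sqrt n\,\boldsymbol l+\sum_{s\le t}a_s\boldsymbol\varepsilon_s,\qquad f_t=\boldsymbol u_t'\mathbf R_t\boldsymbol u_t,$$
so that $Q(\boldsymbol a,\boldsymbol l)=f_n-f_0-c\|\boldsymbol a\|^2$. Let $\boldsymbol v_t=\tilde{\mathbf R}_t\boldsymbol u_{t-1}$ if $\|\tilde{\mathbf R}_t\|\le C_0/n$, and $\boldsymbol v_t=\boldsymbol0$ otherwise. This vector is $\mathcal G_{t-1}$-measurable. Since $\tilde{\mathbf R}_t^{1/2}\mathbf S_{t-1}\tilde{\mathbf R}_t^{1/2}\le\mathbf I$,
$$\|\boldsymbol v_t\|\le(C_0/n)^{1/2}(C_0^{1/2}+2).\tag{A.1}$$
Put $b_t=\boldsymbol\varepsilon_t'\boldsymbol v_t$. On $\mathcal E_n$, the Sherman–Morrison formula and the resolvent identity give
$$\begin{aligned}f_t&=\boldsymbol u_{t-1}'\tilde{\mathbf R}_t\boldsymbol u_{t-1}+a_t^2-q_t(a_t-b_t)^2,\\ \boldsymbol u_{t-1}'\tilde{\mathbf R}_t\boldsymbol u_{t-1}&=f_{t-1}+\gamma\|\boldsymbol v_t\|^2-\gamma^2\boldsymbol v_t'\mathbf R_{t-1}\boldsymbol v_t.\end{aligned}$$
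The last term is $O(n^{-2})$. Summing over $t$, we obtain
$$Q(\boldsymbol a,\boldsymbol l)=2\gamma\sum_t a_tb_t-\gamma\sum_t(b_t^2-\|\boldsymbol v_t\|^2)+\sum_t(\gamma-q_t)(a_t-b_t)^2+O(n^{-1}).\tag{A.2}$$

By sub-Gaussianity and (A.1),
$$\mathrm E[e^{\lambda na_tb_t}\mid\mathcal G_{t-1}]\le e^{C\lambda^2na_t^2},\qquad\mathrm E[e^{\lambda n(b_t^2-\|\boldsymbol v_t\|^2)}\mid\mathcal G_{t-1}]\le e^{C\lambda^2}\qquad(|\lambda|\le1/C).$$
Apply Markov's inequality to the corresponding exponential supermartingales, using $\sum a_t^2\le4$. Each of the first two sums in (A.2) then exceeds $\delta$ in absolute value with probability at most $2e^{-\delta^2n/C_1}$. Outside these events $\sum b_t^2\le C$, so on $\mathcal E_n$ the third sum is at most $C\delta$ in absolute value. ∎

For normal errors an exact distribution is available. The idea of fixing the total information in advance comes from sequential analysis (see Lai and Siegmund, 1983).

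**Lemma A.3.** *Let $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_N$, $N>p$, be normal errors as in* A3. *Let $(a_t)_{t\le N}$ be predictable with $\sum a_t^2=1$, and put $\boldsymbol u=\sum a_t\boldsymbol\varepsilon_t$. Then $\boldsymbol u'\mathbf S_N^{-1}\boldsymbol u$ has the beta distribution with parameters $p/2$ and $(N-p)/2$. In particular,*
$$P(\boldsymbol u'\mathbf S_N^{-1}\boldsymbol u\ge v)\le e^{-ND(p/N,v)/2},\qquad p/N<v<1.$$

*Proof.* For $\boldsymbol\theta\in\mathbb R^p$ and symmetric $\mathbf A>-\mathbf I$,
$$\mathrm E[\exp(a_t\boldsymbol\theta'\boldsymbol\varepsilon_t-\tfrac12\boldsymbol\varepsilon_t'\mathbf A\boldsymbol\varepsilon_t)\mid\mathcal G_{t-1}]=|\mathbf I+\mathbf A|^{-1/2}\exp\{\tfrac12a_t^2\boldsymbol\theta'(\mathbf I+\mathbf A)^{-1}\boldsymbol\theta\}.$$
Divide each exponential on the left by its conditional mean. The product of these ratios has expectation 1, and the product of the conditional means is nonrandom because $\sum a_t^2=1$. Hence the moment generating function of $(\boldsymbol u,\mathbf S_N)$ is the same as for a nonrandom unit vector $\boldsymbol a$. In that case the beta law follows from rotation invariance. The tail bound is Chernoff's bound for $(1-v)\chi_p^2-v\chi_{N-p}^2\ge0$, with independent chi-square variables. ∎

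**Lemma A.4.** *Assume* A2, *and let* IC *be a criterion of Section 3. Uniformly over $j$ and over all data with $\hat{\boldsymbol\Sigma}_\omega$ nonsingular,*
$$\frac1n\{\mathrm{IC}(j)-\mathrm{IC}(j_0)\}=\log\frac{|\hat{\boldsymbol\Sigma}_j|}{|\hat{\boldsymbol\Sigma}_0|}+g(m_j-s_j)+o(1)(m_j+s_j).$$

*Proof.* It suffices to show that adding one variable increases $\mathrm{IC}(j)-n\log|\hat{\boldsymbol\Sigma}_j|$ by $n\{g+o(1)\}$. For AIC and CAIC the increments are
$$2p\qquad\text{and}\qquad\frac{np(2n-p-1)}{(n-k_j-p-1)(n-k_j-p-2)},$$
as required.

Call a quantity *regular* if it is $O(k)$ and changes by $O(1)$ when a variable is added. The matrix $\mathbf M_j=\mathbf I-\hat{\boldsymbol\Sigma}_\omega^{1/2}\hat{\boldsymbol\Sigma}_j^{-1}\hat{\boldsymbol\Sigma}_\omega^{1/2}$ lies between $\mathbf O$ and $\mathbf I$ and has rank at most $r_j$. Adding a variable decreases it by a matrix of rank at most one. Thus $\operatorname{tr}\mathbf M_j$ and $\operatorname{tr}\mathbf M_j^2$ are regular, and so are
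$$\psi_1=r_j-\operatorname{tr}\mathbf M_j,\qquad\psi_2=r_j-2\operatorname{tr}\mathbf M_j+\operatorname{tr}\mathbf M_j^2.$$
Since $\mathbf L_j-\mathbf I$ is similar to $(r_j/\nu)\mathbf I-(1+r_j/\nu)\mathbf M_j$, its trace and the trace of its square are regular too.

Therefore MAIC $-$ CAIC and HAIC $-$ CAIC are polynomials of degree two in regular quantities, with bounded coefficients that change by $O(1/n)$. Their increments are $O(k)=o(n)$. ∎

## B. Proofs of Theorems

We begin with some identities, valid when $\mathbf S$ and $\mathbf X'\mathbf X$ are nonsingular and $\rho_n<1$. Let the columns of $\mathbf U:n\times k$ be an orthonormal basis of $\operatorname{col}(\mathbf X)$, write $\mathbf P_j=\mathbf U\mathbf C_j\mathbf U'$, and put
$$\mathbf Z=\mathbf U'\mathbf E\mathbf S^{-1/2},\quad\mathbf N=n^{-1/2}\mathbf U'\mathbf X\boldsymbol\Theta,\quad\mathbf B=\sqrt n\,\mathbf N\mathbf S^{-1/2},\quad\mathbf W_j=n\mathbf S^{-1/2}\hat{\boldsymbol\Sigma}_j\mathbf S^{-1/2}.$$
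Then $\|\mathbf Z\|^2=\rho_n$, and $\mathbf W_j=\mathbf I-\mathbf Z'\mathbf C_j\mathbf Z$ for $j\supseteq j_0$.

Fix $j$ and let $j^+=j\cup j_0$. Let $\mathbf F_1:k\times m_j$ and $\mathbf F_2:k\times s_j$ be orthonormal bases of the ranges of $\mathbf C_{j^+}-\mathbf C_0$ and $\mathbf C_{j^+}-\mathbf C_j$. Put $\mathbf Z_i=\mathbf F_i'\mathbf Z$, $\mathbf B_2=\mathbf F_2'\mathbf B$, $\mathbf N_2=\mathbf F_2'\mathbf N$ and $\mathbf T=\mathbf Z_2+\mathbf B_2$. Then
$$\mathbf W_0=\mathbf W_{j^+}+\mathbf Z_1'\mathbf Z_1,\qquad\mathbf W_j=\mathbf W_{j^+}+\mathbf T'\mathbf T,\qquad\mathbf N_2'\mathbf N_2=\boldsymbol\Delta_j.$$
Consequently
$$\log\frac{|\hat{\boldsymbol\Sigma}_j|}{|\hat{\boldsymbol\Sigma}_0|}=\log|\mathbf I+\mathbf T\mathbf W_{j^+}^{-1}\mathbf T'|-\log|\mathbf I+\mathbf Z_1\mathbf W_{j^+}^{-1}\mathbf Z_1'|,\tag{B.1}$$
$$\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}(\hat{\boldsymbol\Sigma}_j-\hat{\boldsymbol\Sigma}_0)=\operatorname{tr}\mathbf T\mathbf W_\omega^{-1}\mathbf T'-\operatorname{tr}\mathbf Z_1\mathbf W_\omega^{-1}\mathbf Z_1'.\tag{B.2}$$

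From now on $\mathbf W$ denotes either $\mathbf W_{j^+}$ or $\mathbf W_\omega$. We can write $\mathbf W=\mathbf I-\mathbf Z'\mathbf G\mathbf G'\mathbf Z$, where $\mathbf G$ has orthonormal columns whose span contains those of $\mathbf F_1$ and $\mathbf F_2$. Woodbury's identity gives
$$\mathbf I+\mathbf G'\mathbf Z\mathbf W^{-1}\mathbf Z'\mathbf G=(\mathbf I-\mathbf G'\mathbf Z\mathbf Z'\mathbf G)^{-1}.$$
Hence, if $u_1\mathbf I\le\mathbf Z\mathbf Z'\le u_2\mathbf I$ with $u_2<1$, then for $i=1,2$
$$(1-u_2)\mathbf I\le\mathbf W\le\mathbf I,\qquad(1-u_1)^{-1}\mathbf I\le\mathbf I+\mathbf Z_i\mathbf W^{-1}\mathbf Z_i'\le(1-u_2)^{-1}\mathbf I.\tag{B.3}$$

### B.1. Proof of Theorem 2.1

Let $\mathcal L$ be the row space of $\boldsymbol\Theta$, which is nonrandom and has dimension at most $k$. Let $\eta_n$ be the supremum of $|Q(\boldsymbol a,\boldsymbol l)|$ over the unit balls of $\operatorname{col}(\mathbf X)$ and $\mathcal L$. We claim that $\eta_n\xrightarrow{p}0$.

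Fix $0<\delta<1$, and take a $\delta$-net of the unit ball of $\mathcal L$ with at most $(3/\delta)^k$ points. For each net point $\boldsymbol l$, let $\mathcal A_{\boldsymbol l}=\{\boldsymbol a:|Q(\boldsymbol a,\boldsymbol l)|>C_1\delta\}$ on $\mathcal E_n$, and let $\mathcal A_{\boldsymbol l}$ be empty otherwise.

On $\mathcal E_n$, the form $Q$ is Lipschitz on $\{\|\boldsymbol a\|\le2,\|\boldsymbol l\|\le1\}$ with a constant independent of $n$ and $\delta$. So, for $C$ large enough, $\mathcal E_n\cap\{\eta_n>C\delta\}$ implies the event $\mathcal B$ of Lemma A.1, with $\eta=\delta$, for some $\mathcal A_{\boldsymbol l}$. Taking $\kappa'=\delta^2/C_1$, Lemmas A.1 and A.2 give
$$P(\eta_n>C\delta)\le4(3/\delta)^k(1+1/\delta)^ke^{-\delta^2n/(2C_1)}+P(\mathcal E_n^c)+P(\mathcal D_{\kappa'}^c)\to0,$$
since $k=o(n)$. This proves the claim.

Apply the claim with $\boldsymbol a=\mathbf U\boldsymbol v$ and $\boldsymbol l=\mathbf N'\boldsymbol w$, and use homogeneity and polarization. For all $\boldsymbol w\in\mathbb R^k$,
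$$\|\mathbf Z\mathbf Z'-c\mathbf I\|\le\eta_n,\qquad\big|\|\mathbf B'\boldsymbol w\|^2-\gamma^{-1}\|\mathbf N'\boldsymbol w\|^2\big|\le\eta_n\|\mathbf N'\boldsymbol w\|^2,\qquad\|\mathbf Z\mathbf B'\boldsymbol w\|\le\tfrac32\eta_n\|\mathbf N'\boldsymbol w\|.$$
Suppose $\eta_n\le\gamma/2$. Then (B.3) holds with $u_1=c-\eta_n$ and $u_2=c+\eta_n$, so $\hat{\boldsymbol\Sigma}_\omega$ is nonsingular. Also
$$\|(\mathbf W^{-1}-\mathbf I)\mathbf B'\boldsymbol w\|=\|\mathbf W^{-1}\mathbf Z'\mathbf G\mathbf G'\mathbf Z\mathbf B'\boldsymbol w\|\le C\eta_n\|\mathbf N'\boldsymbol w\|.$$
For $\boldsymbol v\in\mathbb R^{s_j}$ it follows that
$$|\boldsymbol v'\mathbf Z_2\mathbf W^{-1}\mathbf B_2'\boldsymbol v|\le C\eta_n\|\boldsymbol v\|\|\mathbf N_2'\boldsymbol v\|,\qquad\boldsymbol v'\mathbf B_2\mathbf W^{-1}\mathbf B_2'\boldsymbol v=\{\gamma^{-1}+O(\eta_n)\}\|\mathbf N_2'\boldsymbol v\|^2.$$
Combining these with (B.3), we get
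$$\boldsymbol v'(\mathbf I+\mathbf T\mathbf W^{-1}\mathbf T')\boldsymbol v=\gamma^{-1}\{1+O(\eta_n)\}\,\boldsymbol v'(\mathbf I+\mathbf N_2\mathbf N_2')\boldsymbol v.$$
By (B.3), all eigenvalues of $\mathbf I+\mathbf Z_1\mathbf W^{-1}\mathbf Z_1'$ are $\gamma^{-1}\{1+O(\eta_n)\}$. The implied constants do not depend on $j$ or $\boldsymbol v$. Taking determinants in (B.1) gives (2.1), and taking traces in (B.2) gives (2.2). ∎

### B.2. Proof of Theorem 2.2 (1)

Choose $\eta>0$ and $\kappa'$ such that $u-12\eta>c$ and $\kappa<\kappa'<D(c,u-12\eta)$. If $\mathbf S\ge(4/\eta)\mathbf I$, which has probability tending to 1, put
$$\mathcal A=\{\boldsymbol a:\|\boldsymbol a\|\ge1-\eta,\ \|(\mathbf I-\mathbf H)\boldsymbol a\|\le\sqrt{1-u}+\eta\}.$$
Otherwise let $\mathcal A$ be empty. In the first case, $\rho_n\ge u$ implies the event $\mathcal B$ of Lemma A.1.

Let $\boldsymbol a$ be predictable with $\|\boldsymbol a\|\le1+\eta$. Append an independent normal error $\boldsymbol\varepsilon_{n+1}$ and the predictable coordinate
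$$a_{n+1}=\{(1+\eta)^2-\|\boldsymbol a\|^2\}^{1/2}.$$
The extended vector has norm exactly $1+\eta$. On $\{\boldsymbol a\in\mathcal A\}$ we have $a_{n+1}\le2\sqrt\eta$, and $\boldsymbol\beta=\mathbf S^{-1}\mathbf E'\boldsymbol a$ has norm at most $\sqrt\eta$. So, with conditional probability at least $1/2$ given $\mathcal G_n$, we have $|\boldsymbol\varepsilon_{n+1}'\boldsymbol\beta|\le\sqrt\eta$, and then
$$\sum_{t\le n+1}(a_t-\boldsymbol\varepsilon_t'\boldsymbol\beta)^2\le(\sqrt{1-u}+\eta)^2+9\eta\le1-u+12\eta.$$
The same bound holds for the least squares residual sum of squares of the extended vector divided by $1+\eta$. Lemma A.3 with $N=n+1$ therefore yields, for large $n$,
$$P(\boldsymbol a\in\mathcal A)\le2\exp\Big\{-\frac{n+1}2D\Big(\frac p{n+1},u-12\eta\Big)\Big\}.$$
Since $k=o(n)$, Lemma A.1 gives $P(\rho_n\ge u)\to0$. ∎

### B.3. Proof of Theorem 2.2 (2)

Two autoregressions with a common explosive root have a linear combination that is correlated with the current error. This mechanism goes back to Anderson (1959); see also Phillips and Magdalinos (2013). To reach the bound $D(c,u)$, we vary the root over time and repeatedly aim the feedback along a least squares direction in $\mathbb R^p$.

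*Step 1: Constants.* Choose $v\in(u,1)$ with $D(c,v)<\kappa$. Put $\tau_0=c/v\in(c,1)$. For an integer $M$, let $\mu=(1-\tau_0)/M$ and $\tau_i=\tau_0+i\mu$, and define
$$w_1=1,\qquad w_{i+1}=w_i\Big\{1-\frac{c\mu}{\tau_i(\tau_i-c)}\Big\}.$$
For large $M$ we have $0<w_i<1$ for $i\ge2$. The function $w(\tau)=(1-v)\tau/(\tau-c)$ satisfies $w(\tau_0)=1$ and $(\log w)'=-c/\{\tau(\tau-c)\}$. Hence $\max_{i\le M}|w_i-w(\tau_i)|\to0$ as $M\to\infty$, and
$$\lambda_M:=\frac{\mu}{1-\tau_0}\sum_{i=1}^Mw_i\Big(1-\frac c{\tau_i}\Big)\to1-v,$$
$$\kappa_M:=-\mu\sum_{i=1}^M\log w_i\to\int_{c/v}^1\log\frac{\tau-c}{(1-v)\tau}\,d\tau=D(c,v).$$
Fix a large $M$ with $\lambda_M<1-u$ and $\kappa_M<\kappa$. Put $n_i=\lfloor\tau_in\rfloor$ and $J_i=\{n_{i-1}+1,\dots,n_i\}$.

*Step 2: The design.* We first define an auxiliary vector $\tilde{\boldsymbol a}$ block by block. Set $\tilde a_t=0$ for $t\le n_0$ and $\tilde a_t=1$ on $J_1$. Once $\tilde a_t$ is defined for $t\le n_i$, let $\boldsymbol\beta_i$ and $\mathrm{RSS}_i$ be the coefficient vector and residual sum of squares in the regression of $\tilde a_t$ on $\boldsymbol\varepsilon_t$, $t\le n_i$.

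For $i\ge2$ let $\boldsymbol e_i=\boldsymbol\beta_{i-1}/\|\boldsymbol\beta_{i-1}\|$, or a fixed unit vector if $\boldsymbol\beta_{i-1}=\boldsymbol0$. For $t\in J_i$ put
$$\xi_t=\boldsymbol e_i'\boldsymbol\varepsilon_t,\qquad\tilde a_t=\sqrt{1-w_i}\sum_{s=t}^{n_i}w_i^{(s-t)/2}\xi_s.$$
Since $\boldsymbol e_i$ is $\mathcal G_{n_{i-1}}$-measurable, the $\xi_t$ are i.i.d. standard normal.

Now set $\boldsymbol x_t=\boldsymbol0$ for $t\le n_0$, $\boldsymbol x_t=(0,1)'$ on $J_1$, $\boldsymbol x_{n_1+1}=(1,0)'$, and
$$\boldsymbol x_{t+1}=w_i^{-1/2}\{\boldsymbol x_t-\sqrt{1-w_i}\,\xi_t\,(0,1)'\},\qquad t\in J_i,\ i\ge2.$$
This design is predetermined and satisfies $\mathbf X'\mathbf X\ge\mathbf I_2$. Denote its columns by $\boldsymbol X_1$ and $\boldsymbol X_2$. The first is nonrandom.

Define $\boldsymbol a\in\mathbb R^n$ by $a_t=\tilde a_t$ for $t\le n_1$ and, backward from $a_{n+1}=0$, by
$$a_t=\sqrt{1-w_i}\,\xi_t+\sqrt{w_i}\,a_{t+1},\qquad t\in J_i,\ i\ge2.$$
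Solving this recursion forward shows that
$$\boldsymbol a=a_{n_1+1}\boldsymbol X_1+\boldsymbol X_2\in\operatorname{col}(\mathbf X).$$
We have $\mathrm E[a_t^2]\le1$, and $a_t-\tilde a_t=w_i^{(n_i+1-t)/2}a_{n_i+1}$ on $J_i$ for $i\ge2$. Hence $\|\boldsymbol a-\tilde{\boldsymbol a}\|=O_p(1)$. Moreover,
$$|\mathbf X'\mathbf X|\le\|\boldsymbol X_1\|^2\|\boldsymbol a\|^2\le O_p(n^2)\prod_iw_i^{-(n_i-n_{i-1})}=O_p(n^2)e^{\kappa_Mn}.$$
Thus A4$(\kappa)$ holds with $\mathbf V_0=\mathbf I_2$.

*Step 3: The regression of $\tilde{\boldsymbol a}$ on the errors.* Starting from $\boldsymbol\beta_0=\boldsymbol0$ and $\mathrm{RSS}_0=0$, we prove by induction that
$$\|\boldsymbol\beta_i\|^2\xrightarrow{p}1-w_{i+1},\qquad\frac{\mathrm{RSS}_i-\mathrm{RSS}_{i-1}}n\xrightarrow{p}\mu w_i\Big(1-\frac c{\tau_i}\Big).\tag{B.4}$$
Let $\mathbf E_i$, $\tilde{\boldsymbol a}_i$ and, for $i\ge2$, $\boldsymbol\xi$ denote the restrictions to $J_i$. Put
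$$\boldsymbol r=\tilde{\boldsymbol a}_i-\mathbf E_i\boldsymbol\beta_{i-1},\qquad\boldsymbol h=\mathbf S_{n_i}^{-1}\mathbf E_i'\boldsymbol r/\|\boldsymbol r\|.$$
The normal equations give
$$\boldsymbol\beta_i=\boldsymbol\beta_{i-1}+\|\boldsymbol r\|\boldsymbol h,\qquad\mathrm{RSS}_i=\mathrm{RSS}_{i-1}+\|\boldsymbol r\|^2(1-\boldsymbol h'\mathbf S_{n_i}\boldsymbol h).\tag{B.5}$$

For $i\ge2$, the vector $\tilde{\boldsymbol a}_i$ is a stable first-order autoregression in reversed time. After division by $\mu n$, the quantities $\|\tilde{\boldsymbol a}_i\|^2$, $\|\boldsymbol\xi\|^2$ and $\tilde{\boldsymbol a}_i'\boldsymbol\xi$ converge in probability to $1$, $1$ and $\sqrt{1-w_i}$. Since $\boldsymbol r=\tilde{\boldsymbol a}_i-\|\boldsymbol\beta_{i-1}\|\boldsymbol\xi$, the induction hypothesis gives
$$\|\boldsymbol r\|^2/n\xrightarrow{p}\mu w_i,\qquad\boldsymbol r'\boldsymbol\xi/n\xrightarrow{p}0.\tag{B.6}$$
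The first limit also holds for $i=1$, where $\boldsymbol r$ is a vector of ones. By (B.5), it remains to show that
$$n_i\|\boldsymbol h\|^2\xrightarrow{p}\frac c{\tau_i-c},\qquad\boldsymbol h'\mathbf S_{n_i}\boldsymbol h\xrightarrow{p}\frac c{\tau_i},\qquad\sqrt n\,\boldsymbol\beta_{i-1}'\boldsymbol h\xrightarrow{p}0.\tag{B.7}$$

In proving (B.7) we may replace $\boldsymbol r/\|\boldsymbol r\|$ by an independent, uniformly distributed unit vector $\boldsymbol z$. For $i=1$ this is rotation invariance. For $i\ge2$, let $\boldsymbol r^\circ$ and $\boldsymbol z^\circ$ be the normalized components of $\boldsymbol r$ and $\boldsymbol z$ orthogonal to $\boldsymbol\xi$. Given $\mathcal G_{n_{i-1}}$, $\boldsymbol\xi$ and $\boldsymbol z$, both are fixed, and the law of $\mathbf E_i$ is invariant under left multiplication by orthogonal matrices fixing $\boldsymbol\xi$. So $(\mathbf E_i'\mathbf E_i,\mathbf E_i'\boldsymbol r^\circ)$ and $(\mathbf E_i'\mathbf E_i,\mathbf E_i'\boldsymbol z^\circ)$ have the same conditional law. The difference $\boldsymbol r^\circ-\boldsymbol r/\|\boldsymbol r\|$ has norm $o_p(1)$ by (B.6), and so does $\boldsymbol z^\circ-\boldsymbol z$. These differences do not affect (B.7), because $\|\mathbf S_{n_i}^{-1/2}\mathbf E_i'\|\le1$ and $\|\mathbf S_{n_i}^{-1}\|=O_p(1/n)$.

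After the replacement, $\boldsymbol\beta_{i-1}'\boldsymbol h$ is the inner product of $\boldsymbol z$ with an independent vector of norm $O_p(n^{-1/2})$. It is therefore $O_p(1/n)$, which gives the third limit. For the first two, rotation invariance of the first $n_i$ rows of $\mathbf E$ lets us replace $(\boldsymbol0',\boldsymbol z')'$ by an independent uniform unit vector in $\mathbb R^{n_i}$. Given $\mathbf E$, the two quadratic forms then have means $\operatorname{tr}\mathbf S_{n_i}^{-1}$ and $p/n_i$, and variances $O_p(1/n)$. This proves (B.7), and hence (B.4).

*Step 4: Conclusion.* We have $\|\tilde{\boldsymbol a}\|^2/n\xrightarrow{p}1-\tau_0$ and $\|\boldsymbol a-\tilde{\boldsymbol a}\|=O_p(1)$. So (B.4) shows that $\bar{\boldsymbol a}=\boldsymbol a/\|\boldsymbol a\|$ satisfies
$$\|(\mathbf I-\mathbf H)\bar{\boldsymbol a}\|^2\xrightarrow{p}\lambda_M<1-u.$$
Therefore $P(\rho_n>u)\to1$.

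Let $\bar{\boldsymbol x}=\boldsymbol X_1/\|\boldsymbol X_1\|$. Its nonzero entries grow at least geometrically, so the sum of their absolute values is bounded. Hence $\bar{\boldsymbol x}'\boldsymbol a=O_p(1)$ and $\bar{\boldsymbol x}'\bar{\boldsymbol a}\xrightarrow{p}0$. If $j_0=\{1\}$, then $|\mathbf W_0|=\|(\mathbf I-\mathbf H)\bar{\boldsymbol x}\|^2$. Hadamard's inequality in the basis $\bar{\boldsymbol x},\bar{\boldsymbol a}$ gives
$$|\mathbf W_\omega|=|\mathbf U'(\mathbf I-\mathbf H)\mathbf U|\le\frac{\|(\mathbf I-\mathbf H)\bar{\boldsymbol x}\|^2\,\|(\mathbf I-\mathbf H)\bar{\boldsymbol a}\|^2}{1-(\bar{\boldsymbol x}'\bar{\boldsymbol a})^2}.$$
Thus $|\hat{\boldsymbol\Sigma}_\omega|/|\hat{\boldsymbol\Sigma}_0|\le\lambda_M+o_p(1)$. ∎

### B.4. Proofs of Theorems 3.1 and 4.1

For Theorem 3.1 put $\Phi_j=\log|\mathbf I+\boldsymbol\Delta_j|+(m_j-s_j)d$. By (2.1) and Lemma A.4, uniformly in $j$,
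$$n^{-1}\{\mathrm{IC}(j)-\mathrm{IC}(j_0)\}=\Phi_j+o_p(1)(m_j+s_j).\tag{B.8}$$
Let $d>0$. On the event in A5, every $j\in\mathcal F$ has $\Phi_j\ge\delta s_j$ and $\Phi_j\ge(m_j-s_j)d$. Hence
$$m_j+s_j\le(1/d+2/\delta)\Phi_j.$$
So, with probability tending to 1, (B.8) is positive for all $j\in\mathcal F\setminus\{j_0\}$. This proves (1).

In the first case of (2), a proper superset of $j_0$ has $s_j=0$ and $\Phi_j=m_jd<0$. In the second case, $\Phi_j\le-\delta s_j$ forces $m_j\le s_j$, so $\Phi_j\le-\delta(m_j+s_j)/2$. In both cases (B.8) is negative for some $j\in\mathcal F$ with probability tending to 1.

For Theorem 4.1 put $\Phi_j=\operatorname{tr}\boldsymbol\Delta_j+(m_j-s_j)d$. Multiply the difference of the criteria by $\gamma/(n-k)$ for C$_p$, and by $\gamma/(n-k-p-1)$ for MC$_p$. By (2.2), the result is
$$\Phi_j+o_p(1)(m_j+s_j+\operatorname{tr}\boldsymbol\Delta_j)=\{1+o_p(1)\}\Phi_j+o_p(1)(m_j+s_j),$$
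uniformly in $j$. The same argument now applies. ∎

### B.5. Proof of Theorem 5.1

For (1), choose $u\in(c,u_*)$ with $D(c,u)>\kappa$. By Theorem 2.2 (1) and the Bai–Yin theorem, $\rho_n<u$ and $\mathbf S\le4n\mathbf I$ with probability tending to 1. On this event
$$\mathbf N_2\mathbf N_2'\le4\mathbf B_2\mathbf B_2',\qquad\mathbf B_2\mathbf B_2'\le2\mathbf T\mathbf T'+2\mathbf Z_2\mathbf Z_2'\le2\mathbf T\mathbf T'+2\mathbf I.$$
Since $\mathbf W\le\mathbf I$, we get $\mathbf I+\mathbf N_2\mathbf N_2'\le9(\mathbf I+\mathbf T\mathbf W^{-1}\mathbf T')$. Therefore
$$\operatorname{tr}\mathbf T\mathbf W^{-1}\mathbf T'\ge\log|\mathbf I+\mathbf T\mathbf W^{-1}\mathbf T'|\ge\log|\mathbf I+\boldsymbol\Delta_j|-s_j\log9.$$

Put $d_u=g+\log(1-u)$ for the criteria of Section 3, and $d_u=g-u/(1-u)$ for those of Section 4. Then $d_u>0$ because $u<u_*$. Divide the difference between the criterion at $j$ and at $j_0$ by $n$ for the criteria of Section 3, by $n-k$ for C$_p$, and by $n-k-p-1$ for MC$_p$. By (B.1)–(B.3) and Lemma A.4, the result is at least
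$$m_j\{d_u-o(1)\}+\log|\mathbf I+\boldsymbol\Delta_j|-s_j\{g+\log9+o(1)\},$$
uniformly in $j$. For large $n$ this is positive for every proper superset of $j_0$. Since $\log9<3$, on the event in A6 it is also positive for every $j\in\mathcal F_-$.

For (2), choose $u\in(u_*,1)$ with $D(c,u)<\kappa$, and take the design of Theorem 2.2 (2). With probability tending to 1, $|\hat{\boldsymbol\Sigma}_\omega|/|\hat{\boldsymbol\Sigma}_0|<1-u$. Since $\hat{\boldsymbol\Sigma}_0-\hat{\boldsymbol\Sigma}_\omega$ has rank one, it follows that
$$\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}(\hat{\boldsymbol\Sigma}_0-\hat{\boldsymbol\Sigma}_\omega)=\frac{|\hat{\boldsymbol\Sigma}_0|}{|\hat{\boldsymbol\Sigma}_\omega|}-1>\frac u{1-u}.$$
For each criterion, the normalized difference between $\omega$ and $j_0$ is then at most $d_u+o(1)$, and now $d_u<0$. Neither $\hat{\boldsymbol\Sigma}_0$ nor $\hat{\boldsymbol\Sigma}_\omega$ depends on the first row of $\boldsymbol\Theta$, which completes the proof. ∎
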